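# Sharp generalization bounds for extreme learning machine with Markov samples, with and without uniform ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Chen, Zhou, Deng and Zou bounded the error of the regularized extreme learning machine (ELM) with $n$ hidden nodes, trained on $m$ samples of a uniformly ergodic Markov chain. Their bound is twice the approximation error plus a term of order $\|\Gamma\|^2n\log(m/\lambda)/(\lambda m)$. For the clipped output, which gives the same classifier, we prove a bound with leading constant one and remainder of order $\tau N/m$. Here $\tau\le2\|\Gamma\|$ is the mixing time and $N\le n+1$ is the effective dimension. The bound holds for every $\lambda\ge0$ and every square integrable activation, and it is minimax optimal. Once $m$ exceeds a multiple of $\tau N$, the relaxation time replaces $\tau$. Uniform ergodicity can also be dropped: a spectral gap alone gives the relaxation-time bound up to a factor $\log(eN)$.

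**Keywords:** Extreme learning machine; Oracle inequality; Markov chain; Spectral gap

## 1. Introduction

An extreme learning machine (ELM) draws its hidden layer at random and fits the output weights by least squares [7]. Its learning rates for independent samples were studied in [12]. Given the hidden layer, ELM is ridge regression, for which bounds without logarithmic factors are known in the independent case [15]. The strongest distribution-free bounds have leading constant one and concern a corrected or clipped predictor; see [5,16] and [17, Theorem 4]. Their proofs rely on the exchangeability of the samples.

For uniformly ergodic Markov chains (u.e.M.c), Yuan et al. [21, Theorem 1] obtained
$$
E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le 2E\,D(\lambda)+\frac{224(\kappa+\sqrt\lambda)(\kappa+3\sqrt\lambda)}{\lambda}\cdot\frac{\|\Gamma\|^2n\log(m/\lambda)}{m}. \tag{1}
$$
Here $D(\lambda)$ is the approximation error, $\kappa$ bounds the hidden-layer output, and $\|\Gamma\|$ measures dependence.

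Later work showed that a mixing-time factor is unavoidable in the worst case [18]. For mixing data, [23,24] obtain instance-dependent bounds under moment or norm equivalence conditions, after a burn-in. For kernel ridge regression, [9] gives the rate $m^{-1/2}$ under uniform ergodicity, and [8] gives fast rates under a spectral gap together with a contraction condition on the features. Some of these bounds are smaller than ours on well-conditioned or very smooth problems. To our knowledge, none extends the distribution-free inequality of [17] to Markov samples.

This paper provides that extension, for an algorithm that uses all the samples and knows nothing about the chain. With u.e.M.c samples we reduce the leading constant in (1) to one, remove the logarithm, and make the dependence on the mixing time linear. Clipping also removes $\kappa$ and $1/\lambda$, so the original Moore–Penrose ELM is covered. We further treat chains that have only a spectral gap, with no assumption of mixing in total variation.

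Section 2 fixes the setting. Section 3 contains the generalization bounds, Section 4 examines their optimality, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. Preliminaries

Let $X\subset\mathbb R^d$ and $Y\subset[-1,1]$ be Borel sets, and let $\rho$ be a distribution on $Z=X\times Y$ with regression function $f_\rho$. Write $\rho(g)=\int g\,d\rho$ and $\|g\|_\rho^2=\rho(g^2)$. For samples $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$, put
$$
\mathcal E(f)=\int(y-f(x))^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(y_i-f(x_i))^2 .
$$
Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

The hidden parameters $\alpha=(\alpha_1,\dots,\alpha_n)$ are drawn independently of $\mathbf z$. We work conditionally on $\alpha$; bounds in expectation may afterwards be averaged over $\alpha$, as in (1). Let
$$
\Phi(x)=(\phi(\alpha_1,x),\dots,\phi(\alpha_n,x))^T,\qquad \Phi_i=\Phi(x_i),\qquad f_\beta=\beta^T\Phi .
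$$
We assume only that $\rho(\|\Phi\|^2)<\infty$. For $\lambda\ge0$, ELM returns $f_{\mathbf z,\lambda}=f_{\beta_{\mathbf z}}$, where
$$
\beta_{\mathbf z}=G^\dagger\sum_{i=1}^my_i\Phi_i,\qquad G=\sum_{i=1}^m(\Phi_i\Phi_i^T+\lambda I).
$$
The vector $\beta_{\mathbf z}$ minimizes the regularized empirical risk. Expanding this quadratic gives, for every $\beta$,
$$
\mathcal E_{\mathbf z}(f_\beta)+\lambda\|\beta\|^2=\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})+\lambda\|\beta_{\mathbf z}\|^2+\tfrac1m(\beta_{\mathbf z}-\beta)^TG(\beta_{\mathbf z}-\beta). \tag{2}
$$

With $\Sigma=\rho(\Phi\Phi^T)$, the approximation error and the effective dimension are
$$
D(\lambda)=\inf_{\beta\in\mathbb R^n}\{\|f_\beta-f_\rho\|_\rho^2+\lambda\|\beta\|^2\},\qquad N=1+\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le n+1 .
$$
For $\lambda=0$ we set $N=n+1$. For $B\ge1$, let $\pi_Bf=\max\{-B,\min\{B,f\}\}$. The letter $C$ denotes absolute constants, which may change from line to line.

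The samples form a Markov chain with transition kernel $P$ and invariant distribution $\rho$. The chain is *stationary* if $z_1\sim\rho$. Let $\Delta(k)=\sup_z\|P^k(z,\cdot)-\rho\|_{TV}$, where $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$.

**Definition 1.** The mixing time and the relaxation time are
$$
\tau=\inf\{k\ge1:\Delta(k)\le\tfrac14\},\qquad p=\inf\{k\ge1:\|P^kg\|_\rho\le\tfrac12\|g\|_\rho\text{ whenever }\rho(g)=0\}.
$$
The chain is uniformly ergodic if $\tau<\infty$. It has a spectral gap if $p<\infty$.

The following facts are standard.

**Proposition 1.** *If $\tau<\infty$, then $\Delta(k)\le2^{-\lfloor k/\tau\rfloor}$ and $p\le4\tau$.*

**Proof.** The quantity $\sup_{z,z'}\|P^k(z,\cdot)-P^k(z',\cdot)\|_{TV}$ dominates $\Delta(k)$, is submultiplicative, and is at most $1/2$ at $k=\tau$. This gives the first claim. If $\rho(g)=0$, the Cauchy–Schwarz inequality for the measure $|P^k(z,\cdot)-\rho|$ gives
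$$|P^kg(z)|^2\le2\Delta(k)\big(P^k(g^2)(z)+\rho(g^2)\big).$$
Integrate with respect to $\rho$ and take $k=4\tau$. ∎

A spectral gap is strictly weaker than uniform ergodicity. For example, the Gaussian autoregression $x_{i+1}=x_i/2+\epsilon_i$ with conditionally independent labels has $p=1$ and $\tau=\infty$.

In [21], $\|\Gamma\|=\sqrt2/(1-\sqrt r)$ for a number $r<1$ with $\Delta(k)\le2r^k$. Since $\log(1/r)\ge2(1-\sqrt r)$, we have $\tau\le1+\log8/\log(1/r)\le2\|\Gamma\|$.

## 3. Generalization bound

The analysis uses the bounded loss
$$
\psi(r)=\begin{cases}r^2,&|r|\le1,\\ 2-(2-|r|)^2,&1\le|r|\le2,\\ 2,&|r|\ge2.\end{cases}
$$
It satisfies $\min\{r^2,1\}\le\psi(r)\le\min\{r^2,2\}$, and both $\psi$ and $\psi'$ are $2$-Lipschitz. Fix $\beta\in\mathbb R^n$ and $B\ge1$, and set
$$
\xi(z)=\frac{y-f_\beta(x)}{2B},\qquad h_u=\psi(\xi-u^T\Phi)-\psi(\xi),\qquad \eta=\xi^2-\psi(\xi).
$$

**Proposition 2.** *For every $\mathbf z$ and $\lambda\ge0$,*
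$$
\|\pi_Bf_{\mathbf z,\lambda}-f_\rho\|_\rho^2+\lambda\|\beta_{\mathbf z}\|^2\le\|f_\beta-f_\rho\|_\rho^2+\lambda\|\beta\|^2+4B^2(S_1+S_2),
$$
*where*
$$
S_1=\frac1m\sup_{u\in\mathbb R^n}\Big\{\sum_{i=1}^m\big(\rho(h_u)-h_u(z_i)\big)-u^TGu\Big\}\in[0,4],\qquad S_2=\frac1m\sum_{i=1}^m\eta(z_i)-\rho(\eta).
$$

**Proof.** Take $u=(\beta_{\mathbf z}-\beta)/(2B)$, so that $\xi-u^T\Phi=(y-f_{\mathbf z,\lambda})/(2B)$. Since $(y-\pi_Bf)^2\le\min\{(y-f)^2,4B^2\}$,
$$
\frac{\mathcal E(\pi_Bf_{\mathbf z,\lambda})}{4B^2}\le\rho(\psi(\xi))+\rho(h_u)\le\rho(\psi(\xi))-\frac1m\sum_i\psi(\xi(z_i))+\frac{\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})}{4B^2}+\frac{u^TGu}m+S_1 .
$$
Multiply by $4B^2$, add $\lambda\|\beta_{\mathbf z}\|^2$, apply (2), and subtract $\mathcal E(f_\rho)$. The range of $S_1$ follows from $h_0=0$ and $|h_u|\le2$. ∎

The term $S_1$ is an offset process, as in [11]. We estimate it with four lemmas. In all of them the chain is stationary, $p<\infty$, and
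$$
\theta=\frac1{100p},\qquad w_A(z)=\min\{1,\ \theta^{-1}\Phi(x)^TA^{-1}\Phi(x)\}\quad\text{for }A\succ0 .
$$
The first is a Bernstein inequality of a known type [10,19].

**Lemma 1.** *If $|g|\le3$, then for every $k\ge1$,*
$$E\exp\Big\{\theta\sum_{i=1}^k(g(z_i)-\rho(g))\Big\}\le\exp\{0.07\,\theta k\rho(g^2)\}.$$

The second replaces covering numbers by a PAC-Bayesian perturbation argument, in the spirit of [2].

**Lemma 2.** *Let $A\succ0$ be nonrandom and $t\ge0$. With probability at least $1-2e^{-t}$, all $u\in\mathbb R^n$ satisfy*
$$
\sum_{i=1}^k\big(\rho(h_u)-h_u(z_i)\big)\le\frac12\sum_{i=1}^k(u^T\Phi_i)^2+\frac12u^TAu+5k\rho(w_A)+\frac{4t}\theta .
$$

We therefore need a matrix $A\preceq G$ with small $\rho(w_A)$. A fixed multiple of $m(\Sigma+\lambda I)$ need not work, because $G$ need not concentrate. The next two lemmas supply two choices.

**Lemma 3.** *Let $\lambda>0$ and $t\ge0$. There is a nonrandom $A\succ0$ such that*
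$$
\mathrm{Prob}\{A\preceq G\}\ge1-e^{-t}\qquad\text{and}\qquad\rho(w_A)\le\frac{CpN(\log(eN)+t)}m .
$$

**Lemma 4.** *Let $\lambda>0$, let $M\ge2^{15}N$ be an integer, and let $k\ge20\tau M$. With probability at least $1-3e^{-M}$, the matrix $A=\sum_{i=1}^k(\Phi_i\Phi_i^T+\lambda I)$ satisfies $\rho(w_A)\le200M/(\theta k)$.*

We can now state the main result.

**Theorem 1.** *Let $\mathbf z$ be drawn from a stationary Markov chain with $p<\infty$. For all $m\ge1$, $\lambda\ge0$ and $B\ge1$,*
$$
E\|\pi_Bf_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le D(\lambda)+CB^2\,\frac{TN}m, \tag{3}
$$
*where one may take*

1. *$T=p\log(eN)$, with no further assumption;*
2. *$T=\tau$, if the chain is uniformly ergodic;*
3. *$T=p$, if the chain is uniformly ergodic and $m\ge2^{23}\tau N$.*

**Proof.** By stationarity, $ES_2=0$. By Proposition 2, it suffices to prove $ES_1\le CTN/m$ for each fixed $\beta$. We derive two tail bounds, assuming at first that $\lambda>0$.

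*Step 1: a spectral gap only.* Apply Lemma 2 with $k=m$ and the matrix of Lemma 3. When $A\preceq G$, the two quadratic terms add up to at most $u^TGu$. Hence, for every $t\ge0$,
$$
\mathrm{Prob}\Big\{S_1>\frac{CpN(\log(eN)+t)}m\Big\}\le3e^{-t}. \tag{4}
$$

*Step 2: uniform ergodicity.* Let $M\ge2^{15}N$ be an integer with $m\ge80\tau M$, and put $k=\lfloor m/4\rfloor\ge20\tau M$. Split the indices into $I_1=\{1,\dots,\lfloor m/2\rfloor\}$ and its complement $I_2$. Let $A_1$ and $A_2$ be the sums of $\Phi_i\Phi_i^T+\lambda I$ over the last $k$ and the first $k$ indices, respectively. Each half is thus paired with a matrix built from the other half, as with the informed priors of [14].

The indices defining $A_j$ are at distance at least $k$ from $I_j$. By the Markov property, the joint law of these two segments is within $\Delta(k)\le e^{-M}$, in total variation, of the product of their laws. Under the product law, apply Lemma 4 to $A_j$, and then Lemma 2 with $t=M$ conditionally on $A_j$. It follows that, under the true law and with probability at least $1-6e^{-M}$, all $u$ satisfy
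$$
\sum_{i\in I_j}\big(\rho(h_u)-h_u(z_i)\big)\le\frac12\sum_{i\in I_j}(u^T\Phi_i)^2+\frac12u^TA_ju+\frac{1000|I_j|M}{\theta k}+\frac{4M}\theta .
$$
Add these inequalities for $j=1,2$. Since $A_1+A_2\preceq G$ and $m\le5k$,
$$
\mathrm{Prob}\{S_1>CpM/m\}\le12e^{-M}. \tag{5}
$$

As $\lambda\downarrow0$ with $\beta$ fixed, $S_1$ increases to its value at $\lambda=0$, while $N\le n+1$. Therefore (4) and (5) also hold for $\lambda=0$.

*Step 3: expectations.* Integrating (4) gives $(ES_1^2)^{1/2}\le CpN\log(eN)/m$, which proves case 1.

If $m\ge2^{23}\tau N$, then (5) applies with $M=\lceil2^{15}N\rceil$. By the Cauchy–Schwarz inequality,
$$
ES_1\le\frac{CpM}m+(ES_1^2)^{1/2}(12e^{-M})^{1/2}\le\frac{CpN}m .
$$
This proves case 3. Since $p\le4\tau$, it also proves case 2 for these $m$. For $m<2^{23}\tau N$, case 2 follows from $S_1\le4$. ∎

The same argument gives a confidence bound without stationarity.

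**Theorem 2.** *Let $\mathbf z$ be u.e.M.c samples with any initial distribution, and let $\lambda\ge0$, $B\ge1$ and $0<\delta<1$. Put $\varepsilon=C\tau(N+\log(1/\delta))/m$. With probability at least $1-\delta$,*
$$
\|\pi_Bf_{\mathbf z,\lambda}-f_\rho\|_\rho^2+\lambda\|\beta_{\mathbf z}\|^2\le\inf_{\beta:\ \sup_X|f_\beta|\le B}\{\|f_\beta-f_\rho\|_\rho^2+\lambda\|\beta\|^2\}+B^2\varepsilon .
$$

**Proof.** Fix an admissible $\beta$ within $1/m$ of the infimum. Then $|\xi|\le1$, so $S_2=0$. Let $M=\lceil2^{15}N+\log(1/\delta)\rceil$. If $m<82\tau M$, then $S_1\le4\le C\tau M/m$.

Otherwise, note that the first $2\tau M$ samples contribute at most $8\tau M$ to $mS_1$. The remaining segment has length at least $80\tau M$, and its law is within $\Delta(2\tau M)\le e^{-M}$ of the stationary law. Applying (5) to this segment gives $S_1\le C\tau M/m$, except with probability $13e^{-M}\le\delta$. Proposition 2 completes the proof. ∎

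Some restriction on $\beta$ is needed in Theorem 2. Against arbitrary linear predictors, clipped least squares can fail with constant probability even for independent samples [16].

We next return to the unclipped estimator in (1). Below, $\kappa$ bounds the Euclidean norm of $\Phi(x)$. This is how $\kappa$ is used in the Cauchy–Schwarz step of [21], although it is introduced there as a bound on $|\phi|$.

**Corollary 1.** *Assume that $\sup_X\|\Phi\|\le\kappa$ and $\lambda>0$.*

*(a) In each case of Theorem 1,*
$$
E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le D(\lambda)+C\Big(1+\frac{\kappa^2}\lambda\Big)\frac{TN}m .
$$

*(b) In the setting of Theorem 2, suppose that $\omega=2\kappa^2\varepsilon/\lambda\le1$. Then, with probability at least $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le(1+\omega)D(\lambda)+\varepsilon .$$

**Proof.** (a) Taking $\beta=0$ in (2) gives $\lambda\|\beta_{\mathbf z}\|^2\le1$. Hence clipping at $B=(1+\kappa^2/\lambda)^{1/2}$ has no effect.

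(b) Let $B^2=\max\{1,2\kappa^2D(\lambda)/\lambda\}$. The minimizer defining $D(\lambda)$ has $\sup|f_\beta|^2\le\kappa^2D(\lambda)/\lambda$, so it is admissible in Theorem 2. On the event of that theorem,
$$\sup|f_{\mathbf z,\lambda}|^2\le\frac{\kappa^2}\lambda\big(D(\lambda)+B^2\varepsilon\big)\le B^2 .$$
Clipping again has no effect, and $B^2\varepsilon\le\varepsilon+\omega D(\lambda)$. ∎

Up to the absolute constant in the remainder, part (a) improves (1) for the same estimator: $2$ becomes $1$, $\|\Gamma\|^2$ becomes $\tau$, and $n\log(m/\lambda)$ becomes $N$. Part (b) removes $1/\lambda$ from the additive remainder as well.

For $Y=\{-1,1\}$, let $\mathcal R$ be the misclassification risk and $\mathcal R^*$ the Bayes risk. Recall that $\mathcal R(\operatorname{sign}f)-\mathcal R^*\le\|f-f_\rho\|_\rho$ [22]. Clipping preserves signs, so Theorem 1 with $B=1$ and Jensen's inequality give a bound for the unmodified ELM classifier.

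**Corollary 2.** *In each case of Theorem 1, and for every $\lambda\ge0$,*
$$
E\,\mathcal R(\operatorname{sign}f_{\mathbf z,\lambda})-\mathcal R^*\le\sqrt{D(\lambda)+CTN/m}.
$$

## 4. Lower bounds

Let $n\ge2$ and $X=\{x^1,\dots,x^n\}$. Assume that the matrix $(\phi(\alpha_j,x^i))_{i,j}$ is almost surely invertible, so that $D(0)=0$ for every $\rho$. This holds, for example, for $\phi(\alpha,x)=e^{-(x-\alpha)^2}$ with distinct real $x^i$ and independent uniform $\alpha_j$.

**Proposition 3.** *Let $m,q\ge1$ be integers and let $\hat f$ be any estimator. There is a stationary chain with $p\le q$ and $\tau\le2q$ for which*
$$E\|\hat f-f_\rho\|_\rho^2\ge\tfrac1{16}\min\{1,qn/m\}.$$
*For each $0<\delta\le1/4$, there is also such a chain for which $\|\hat f-f_\rho\|_\rho^2\ge\frac18\min\{1,q\log(1/\delta)/m\}$ with probability at least $\delta$.*

**Proof.** We use the standard missing-mass argument. Give $x^i$ the noiseless label $\sigma_i$, where the $\sigma_i$ are independent uniform signs. It suffices to prove the bounds on average over $\sigma$.

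At each step, let the chain draw a fresh state from $\rho$ with probability $1/q$, and stay put otherwise. Since $(1-1/q)^q\le1/e$, we have $p\le q$ and $\tau\le2q$. The expected number of draws is $\nu=1+(m-1)/q\le2\max\{1,m/q\}$.

Give each of $x^1,\dots,x^{n-1}$ the mass $a=\min\{1/n,1/(2\nu)\}$. Each of these points is unobserved with probability at least $1/2$. Its label is then conditionally uniform, so the mean squared error there is at least one. The expected error is therefore at least $(n-1)a/2$, which gives the first claim.

For the second claim, give $x^1$ the mass $a=\min\{1/2,\log(1/(2\delta))/(2\nu)\}$. It is unobserved with probability $(1-a)(1-a/q)^{m-1}\ge e^{-2a\nu}\ge2\delta$. In that case the error is at least $a$ with conditional probability at least $1/2$. Finally, $a\ge\frac18\min\{1,q\log(1/\delta)/m\}$. ∎

Taking $\lambda=0$ and $B=1$, we see that cases 2 and 3 of Theorem 1, and Theorem 2, are minimax optimal up to absolute constants. Case 1 is optimal up to the factor $\log(eN)$.

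Clipping cannot be omitted from (3). Take $n=1$, independent samples, and labels that are uniform signs independent of the inputs, so that $D(\lambda)=0$. Let $\Phi=1$ with probability $1/(2m)$, and let $\Phi=\sqrt\lambda<1$ otherwise. With probability at least $1/2$ only the second value is observed, and then $\beta_{\mathbf z}=\sum_iy_i/(2m\sqrt\lambda)$. Hence $E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge1/(16\lambda m^2)$, which is unbounded as $\lambda\downarrow0$.

## 5. Conclusion

We have proved an oracle inequality with leading constant one for ELM with Markov samples, valid for every regularization parameter. Its remainder has optimal order under uniform ergodicity and is within a factor $\log(eN)$ of optimal under a spectral gap alone. We do not know whether that factor is necessary. The absolute constants in our proofs are large, so the improvement over (1) concerns the leading constant and the order of the remainder, rather than numerical values for small samples.

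## Appendix

Put $Q=P^p$. For a stationary chain, each subsequence $z_r,z_{r+p},z_{r+2p},\dots$ with $1\le r\le p$ is a stationary chain with kernel $Q$. We call these subsequences the skeletons.

We also use the following fact. Let $\lambda>0$ and $0\preceq\Sigma'\preceq\Sigma$, and let $\Pi$ be the spectral projection of $\Sigma'$ for the eigenvalues larger than $\lambda$. Comparing eigenvalues gives
$$
\operatorname{tr}\big(\Sigma'(\Sigma'+\lambda I)^{-1}\big)\le N,\qquad\operatorname{tr}\Pi\le2N,\qquad\operatorname{tr}((I-\Pi)\Sigma')\le2\lambda N. \tag{6}
$$

**Proof of Lemma 1.** Let $\tilde g=p\theta(g-\rho(g))$ and $\sigma=\|\tilde g\|_\rho$. Since $|\tilde g|\le0.06$, we have
$$\rho(e^{\tilde g})\le1+\sigma^2,\qquad\|e^{\tilde g}-1\|_\rho\le2\sigma,\qquad e^{\tilde g}\le4/3 .$$
Define $F_0=1$, $F_{j+1}=Q(e^{\tilde g}F_j)$, $a_j=\rho(F_j)$ and $b_j=\|F_j-a_j\|_\rho$. Then
$$
a_{j+1}=a_j\rho(e^{\tilde g})+\rho\big((e^{\tilde g}-1)(F_j-a_j)\big)\le(1+\sigma^2)a_j+2\sigma b_j,
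$$
$$
b_{j+1}\le\tfrac12\|e^{\tilde g}F_j-a_j\|_\rho\le\sigma a_j+\tfrac23b_j .
$$
Thus $a_{j+1}+6\sigma b_{j+1}\le(1+7\sigma^2)(a_j+6\sigma b_j)$, and so $a_j\le e^{7j\sigma^2}$.

The number $a_j$ is the expectation of $\exp\sum\tilde g$ along a skeleton of length $j$. Hölder's inequality over the $p$ skeletons bounds the required expectation by $e^{7k\sigma^2/p}\le e^{0.07\theta k\rho(g^2)}$. ∎

**Proof of Lemma 2.** For $v\in\mathbb R^n$, let $q_v=\min\{1,(v^T\Phi)^2\}$ and
$$
F(v)=\theta\sum_{i=1}^k\big(\rho(h_v)-h_v(z_i)-\tfrac12q_v(z_i)\big).
$$
The function $g=-h_v-q_v/2$ satisfies $|g|\le\frac52\sqrt{q_v}$. Since $0.07\cdot\frac{25}4<\frac12$, Lemma 1 gives $Ee^{F(v)}\le1$.

Let $\gamma_u$ be the Gaussian law with mean $u$ and covariance $(\theta A)^{-1}$. By Markov's inequality, $\int e^Fd\gamma_0\le e^t$ with probability at least $1-e^{-t}$. On this event, the Donsker–Varadhan inequality gives, for all $u$,
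$$
\int F\,d\gamma_u\le\mathrm{KL}(\gamma_u\|\gamma_0)+t=\tfrac\theta2u^TAu+t .
$$
Under $\gamma_u$, the variable $(v-u)^T\Phi$ is centered with variance $\Phi^TA^{-1}\Phi/\theta$. Since $0\le\psi\le2$ and $\psi'$ is $2$-Lipschitz, we have pointwise
$$
\Big|\int h_v\,d\gamma_u(v)-h_u\Big|\le2w_A,\qquad\int q_v\,d\gamma_u(v)\le(u^T\Phi)^2+w_A .
$$
Consequently,
$$
\sum_i\big(\rho(h_u)-h_u(z_i)\big)\le\frac12\sum_i(u^T\Phi_i)^2+\frac12u^TAu+2k\rho(w_A)+\frac52\sum_iw_A(z_i)+\frac t\theta .
$$
By Lemma 1, $\sum_iw_A(z_i)\le1.07k\rho(w_A)+t/\theta$ with probability at least $1-e^{-t}$. Substituting this bound proves the lemma. ∎

**Proof of Lemma 3.** The proof combines a scatter equation of Maronna's type [13], a Kaczmarz-type product [20], and the expander-walk argument of [1]. See [6] for related matrix Chernoff bounds.

Let $k=\lfloor m/p\rfloor$ and $s=16(\log(eN)+t)$. If $k<2s$, then $m\le3ps$, and $A=m\lambda I$ works because $w_A\le1$. Assume from now on that $k\ge2s$.

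*Step 1: choice of $A$.* For $V\succ0$, write $\ell=\Phi^TV^{-1}\Phi$ and $\Sigma'=\rho\big(\Phi\Phi^T/(1+2\ell)\big)\preceq\Sigma$. The continuous map $V\mapsto\frac ks(\Sigma'+\lambda I)$ sends the compact convex set
$$\Big\{V:\ \tfrac ks\lambda I\preceq V\preceq\tfrac ks(\Sigma+\lambda I)\Big\}$$
into itself. By Brouwer's theorem it has a fixed point $V$. Put $A=pV/8$. By (6),
$$
\rho(w_A)=\rho(\min\{1,800\ell\})\le802\,\rho\Big(\frac\ell{1+2\ell}\Big)=802\operatorname{tr}(V^{-1}\Sigma')\le\frac{802sN}k\le\frac{1604psN}m .
$$

Define
$$K(z)=V^{-1/2}\Big(\frac{\Phi\Phi^T}{1+2\ell}+\lambda I\Big)V^{-1/2},$$
and let $\Pi$ be the projection in (6) for this $\Sigma'$. The fixed point equation and $s/k\le1/2$ give
$$
\rho(K)=\frac skI,\qquad\frac s{2k}(I-\Pi)\preceq K(z)\preceq I. \tag{7}
$$

*Step 2: a contracting product.* Let $z'_1,\dots,z'_k$ be the first $k$ states of one skeleton. Put $K_j=K(z'_j)$ and $W=(I-K_k)\cdots(I-K_1)$.

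On $\mathbb R^{n\times n}$ with the Frobenius inner product, define $\mathcal T(z)R=(I-K(z))R(I-K(z))$. This operator is self-adjoint, and
$$0\preceq\mathcal T=(I-K)\otimes(I-K)\preceq(I-K)\otimes I\preceq I .$$
Hence $\rho(\mathcal T^2)\preceq(1-s/k)I$. For a square integrable matrix-valued function $F$, the Cauchy–Schwarz inequality then gives $\|\rho(\mathcal TF)\|_{\rm Fr}^2\le(1-s/k)\|F\|_\rho^2$. Splitting $\mathcal TF$ into its mean and its centered part, and applying the definition of $p$ entrywise, we obtain
$$
\|Q\mathcal TF\|_\rho^2\le\tfrac34\|\rho(\mathcal TF)\|_{\rm Fr}^2+\tfrac14\|\mathcal TF\|_\rho^2\le\Big(1-\frac{3s}{4k}\Big)\|F\|_\rho^2 .
$$
Regarding $\Pi$ as a constant function, the Markov property and (6) yield
$$
E\|\Pi W\Pi\|_{\rm Fr}^2=E\langle\Pi,\mathcal T(z'_1)\cdots\mathcal T(z'_k)\Pi\rangle_{\rm Fr}=\langle\Pi,(Q\mathcal T)^k\Pi\rangle_\rho\le2Ne^{-3s/8}.
$$
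Call the skeleton *good* if $\|\Pi W\Pi\|_{\rm Fr}\le1/8$. It fails to be good with probability at most $128Ne^{-3s/8}$.

*Step 3: a good skeleton satisfies $\sum_jK_j\succeq I/4$.* Let $\|v\|=1$. If $\|(I-\Pi)v\|>1/4$, then (7) gives $\sum_jv^TK_jv\ge s/32\ge1/4$.

Otherwise, put $v_0=\Pi v$ and $v_j=(I-K_j)v_{j-1}$. Since $0\preceq K_j\preceq I$, we have $v_{j-1}^TK_jv_{j-1}\le\|v_{j-1}\|^2-\|v_j\|^2$, so these terms sum to at most one. Using $v_k=W\Pi v$ and then the Cauchy–Schwarz inequality,
$$
\frac12<\frac{15}{16}-\frac18-\frac14\le v^T(v_0-v_k)=\sum_jv^TK_jv_{j-1}\le\Big(\sum_jv^TK_jv\Big)^{1/2}.
$$
This proves the claim.

Each good skeleton therefore contributes at least $V/4$ to $G$. By Markov's inequality, at least half of the $p$ skeletons are good, except with probability $256Ne^{-3s/8}\le e^{-t}$. In that case $G\succeq pV/8=A$. ∎

**Proof of Lemma 4.** The proof uses a random-subset leverage argument, as in [4], and a union bound over blocks, as in sample compression [3].

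*Step 1: independent blocks.* Let $L=\lfloor k/(2M)\rfloor\ge10\tau$ and $U_j=(z_i)_{(2j-1)L<i\le2jL}$ for $1\le j\le M$. Given the earlier blocks, the law of $U_j$ is within $\Delta(L)\le2^{-10}$ of its stationary law. Successive maximal couplings therefore give independent stationary blocks $U'_j$ such that $U'_j\ne U_j$ has probability at most $2^{-10}$, conditionally on all earlier pairs.

Let $H_j$ be the sum of $\Phi\Phi^T$ over $U'_j$, and let $\Pi$ be the projection in (6) for $\Sigma'=\Sigma$. Then $E\operatorname{tr}((I-\Pi)H_j)\le2L\lambda N\le2^{-15}k\lambda$. So the independent events $\operatorname{tr}((I-\Pi)H_j)>k\lambda/32$ also have probability at most $2^{-10}$.

For either kind of failure, the probability that it occurs for at least $M/4$ indices is at most $2^M2^{-10M/4}\le e^{-M}$. Hence, with probability at least $1-2e^{-M}$, the set $\mathcal S$ of indices with neither failure has at least $M/2$ elements.

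*Step 2: a subset that covers many blocks.* For $J\subset\{1,\dots,M\}$, put $G_J=k\lambda I+\sum_{j\in J}H_j$. The symmetric matrix $G_J^{-1}\sum_{j\in J}H_j$ is bounded above both by $I$ and by $\sum_{j\in J}H_j/(k\lambda)$. Splitting its trace along $\Pi$ and $I-\Pi$ gives, for $J\subset\mathcal S$,
$$
\sum_{j\in J}\operatorname{tr}(G_J^{-1}H_j)\le2N+\frac M{32}\le\frac M{16}. \tag{8}
$$

Say that $J$ *covers* $j\notin J$ if $\operatorname{tr}(G_J^{-1}H_j)\le1$. Suppose it does not, and let $\mu_a$ be the eigenvalues of $G_J^{-1/2}H_jG_J^{-1/2}$. Then
$$
\operatorname{tr}(G_{J\cup\{j\}}^{-1}H_j)=\sum_a\frac{\mu_a}{1+\mu_a}\ge\frac{\sum_a\mu_a}{1+\sum_a\mu_a}>\frac12 .
$$
Average over all $J\subset\mathcal S$, using the bijection $(J,j)\mapsto(J\cup\{j\},j)$. By (8), the average number of uncovered indices in $\mathcal S\setminus J$ is at most $M/8$. On the event of Step 1, the average size of $\mathcal S\setminus J$ is at least $M/4$. Thus some $J\subset\mathcal S$ covers at least $M/8$ indices.

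*Step 3: such a subset has small $\rho(w_{G_J})$.* Fix a nonrandom $J$ and condition on $(U'_j)_{j\in J}$. Suppose that $\rho(w_{G_J})>50/(\theta L)$. If $J$ covers $j$, the sum of $w_{G_J}$ over $U'_j$ is at most $1/\theta$. By Lemma 1 with $g=-w_{G_J}$, this has probability at most
$$\exp\{1-\theta L\rho(w_{G_J})/2\}\le e^{-24},$$
independently for different $j\notin J$.

There are at most $3^M$ choices of $J$ together with a disjoint set of at least $M/8$ indices. Therefore, except with probability $3^Me^{-3M}\le e^{-M}$, every $J$ covering at least $M/8$ indices satisfies $\rho(w_{G_J})\le50/(\theta L)$.

The set found in Step 2 lies in $\mathcal S$, so $A\succeq G_J$ and $w_A\le w_{G_J}$. Since $L\ge k/(4M)$, the lemma follows. ∎
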